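\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}[subsubsection]{Theorem}
\newtheorem{lem}[subsubsection]{Lemma}
\newtheorem{defn}[subsubsection]{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\calF}{\mathcal F}
\newcommand{\calS}{\mathcal S}
\newcommand{\calX}{\mathcal X}
\newcommand{\ux}{\underline{x}}
\newcommand{\ua}{\underline{a}}
\newcommand{\uy}{\underline{y}}

\begin{document}
\title{A Short Proof of the Mean Field Asymptotics of Markov Decision
Evolutionary Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tembine, Le Boudec, El-Azouzi and Altman studied a game in which $N$ players,
with finitely many states and stationary strategies, meet in random groups.
Their main theorem says that the state of one player converges in distribution
to a jump process driven by a differential equation, and that her discounted
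payoff converges, even when she deviates alone. We prove it with two one-step
inequalities: a mean square inequality for the population and a triangle
inequality for the law of the player's history. No martingale inequality,
coupling or tightness argument is needed. We assume uniformly integrable group
sizes (a bounded second moment is enough), model parameters and drift that
converge uniformly to continuous limits, and a Lipschitz limiting drift. We
restore two factors missing from the original statement and make its uniformity
requirements explicit. An example shows that the statement fails without these
amendments.
\end{abstract}

\section{Introduction}

We consider $N$ players, each with a state in a finite set. Every $1/N$ units of
time a random group of them meets. Its members choose actions, collect gains and
change state together. The main result of Tembine, Le Boudec, El-Azouzi and
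Altman \cite[Section~3, ``Asymptotically equivalent game'']{TLEA} describes this
system for large $N$, under stationary strategies and scaling assumptions. A
given player then behaves like a Markov jump process whose rates are read off
the solution $m(t)$ of an ordinary differential equation (ODE), and her
discounted payoff tends to the payoff of that process.

In this paper we give a short and complete proof of all three parts of that
theorem. The assumptions, stated in Section~\ref{sec-scaling}, are uniform
integrability of the group sizes, uniform convergence of the parameters and of
the drift to continuous limits, and a Lipschitz limiting drift. Read literally,
the statement in \cite{TLEA} is false. The same section lists the amendments
that we make to it.

The simplification comes from one observation. To identify the law of the
player's whole path, there is no need to control the whole path of the
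population. The distance between the law of her history and its limiting
counterpart grows, in one time slot, by at most the \emph{expected} error in her
transition probabilities. It is therefore enough that the population profile be
close to $m(t)$ at each \emph{fixed} time, and this follows by expanding a
square. The payoffs also depend only on fixed-time laws, so dominated
convergence takes care of them.

\subsection{Related Work}

The proof sketched in \cite{TLEA} compares the player with a discrete time chain
driven by the ODE, and we keep this idea. It also relies on the mean field
theorem of Bena\"im and Le Boudec \cite{BL}, an exponential bound of Bena\"im and
Weibull \cite{BW}, tightness, martingale problems, and the continuity of the
payoff on Skorohod space. We use none of these.

The closest complete argument that we know is due to Darling and Norris
\cite[Theorems~4.1, 4.2 and 4.4]{DN}, for chains in continuous time. They confine
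the population to a tube around the ODE, using a maximal inequality for
martingales and Gronwall's lemma up to an exit time. They then construct a joint
chain coupling the individual with its limit, and bound the hazard rate of
separation. Our bound (\ref{eq-tv}) contains the mean of the same integrated
difference of rates, but it is reached without the tube, the stopping times or
the joint chain. Results of this kind are also known as fast simulation
\cite{LMM}, and are applied to individual rewards in \cite{BH}. A tagged player
is treated through generators in \cite[Section~2.7]{KM}. Discounted payoffs in
related continuous time games are studied in \cite{DGG} and, by dominated
convergence, in \cite{Gr}.

Neither of our two inequalities is new in itself. The mean square recursion is
standard in stochastic approximation. Second moments give elementary proofs of
the population limit in Armbruster \cite{Ar}, under bounds on second derivatives,
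and in Kara and Martins \cite{KaM}, who estimate variance and bias separately.
These two papers do not treat an individual player. A mean square distance to the
limit is also used for mean field games in \cite{GMS}. The telescoping of total
variation along a path is folklore, see e.g.\ \cite{ART} and
\cite[Lemma~G.9]{Bl}, and \cite{KLS} has related estimates for counting
processes. Our contribution is to show that these two inequalities suffice for
the whole theorem.

\subsection{Structure}

Section~\ref{sec-model} recalls the model. Section~\ref{sec-main} states the
assumptions and the results. Section~\ref{sec-ex} gives the example that forces
our amendments, and Section~\ref{sec-concl} adds two remarks. Complete proofs are
in the Appendix.

\section{Model description}\label{sec-model}

\subsection{The Process With $N$ Players}

The model is that of \cite{TLEA}.

$\bullet$ Time is divided into slots of length $h=1/N$. The processes of the
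$N$-player system are constant on each slot $[nh,(n+1)h)$.

$\bullet$ Player $j$ has a state $X^N_j(t)$ in the finite set
$\calX=\{1,\ldots,\Theta\}\times\calS$. Its first component, the type, never
changes. We write $\calF_n$ for the history of all states up to time $nh$.

$\bullet$ The population profile is $M^N(t)=\frac1N\sum_j\delta_{X^N_j(t)}$. It
lies in the set $\Delta_N$ of those points of the probability simplex
$\Delta\subset\mathbb R^{\calX}$ whose coordinates are multiples of $h$.

$\bullet$ A stationary strategy profile $u$ gives the probability $u(a|x)$ of
each of finitely many actions $a$ in state $x$.

$\bullet$ In a slot that starts with profile $m$, a group size
$K\in\{0,\ldots,N\}$ is drawn, equal to $k$ with probability $J^N_k(m)$. An
ordered list of $k$ distinct players is then chosen uniformly. These players,
whose states are $\ux=(x_1,\ldots,x_k)$, independently draw actions
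$\ua=(a_1,\ldots,a_k)$ according to $u$. They move to the states
$\uy=(y_1,\ldots,y_k)$ with probability $L^N_{\ux;\ua;\uy}(k,m)$. Nobody else
moves.

\subsection{Payoffs}

In slot $n$, player 1 receives a bounded gain $G^N_1(nh)$. It is zero if she is
not selected. Otherwise it is a function of her old state, action and new state,
and of those of her partners. Its conditional mean given $\calF_n$ has the form
$r^N(u,X^N_1(nh),M^N(nh))$. For $\beta>0$, her discounted payoff from the initial
condition $X^N_1(0)=x$, $M^N(0)=m$ is
\begin{align}
\bar r^N(u;x,m)&:=\E\sum_{n\ge0}e^{-\beta nh}G^N_1(nh)\nonumber\\
&\phantom{:}=\int_0^\infty e^{-\beta\lfloor Nt\rfloor h}\,
\E\big[Nr^N(u,X^N_1(t),M^N(t))\big]\,dt.\label{eq-pay}
\end{align}
The second line follows by conditioning the $n$th term on $\calF_n$, since the
series converges absolutely and each slot has length $1/N$.

\subsection{One Deviating Player}

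Let $\Theta=2$, and let player 1 be the only player of type 1. She uses $u_1$ and
the others use $u_2$. If she starts in $s\in\calS$, and $\mu$ is the type 2 part
of the initial profile, her payoff is denoted by
\[
R^N(u_1,u_2;s,\mu)=\bar r^N\big((u_1,u_2);(1,s),(h\delta_s,\mu)\big).
\]

\section{Main Results}\label{sec-main}

\subsection{Scaling Assumptions}\label{sec-scaling}

We fix $u$ and often omit it from the notation. Vectors carry the Euclidean norm
$|\cdot|$, and matrices the norm $\|B\|=\max_x\sum_y|B(x,y)|$. The drift is
\[
f^N(m)=\E\big(M^N(t+h)-M^N(t)\mid M^N(t)=m\big).
\]
Below, H0 corresponds to Equation~(1) of \cite{TLEA}, and H1 and H3 keep their
original names. The assumptions H2 and H4 of \cite{TLEA} are not needed.

\begin{description}
\item[H0] For all fixed $k,\ux,\ua,\uy$ and $x$,
\[
J^N_k(m)\to J_k(m),\qquad L^N_{\ux;\ua;\uy}(k,m)\to L_{\ux;\ua;\uy}(k,m),
\]
and $Nr^N(x,m)\to r(x,m)$, uniformly over the profiles at which the left-hand
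sides are defined. The limits are continuous on $\Delta$.
\item[H1] $\tau(k_0):=\sup_{N,m}\sum_{k>k_0}kJ^N_k(m)$ tends to $0$ as
$k_0\to\infty$.
\item[H3] $\max_{\Delta_N}|Nf^N-f|\to0$ for a Lipschitz function $f$ on $\Delta$.
\end{description}

Our statement differs from the printed one in four places. The first two restore
missing factors. The last two make explicit a uniformity that \cite{TLEA} relies
on.
\begin{enumerate}
\item[(i)] The payoff per unit of time is $Nr^N$. The text of \cite{TLEA} asks
that it converge, but the formula there reads $r^N\to r$.
\item[(ii)] The rate (\ref{eq-A}) below sums over the $k$ positions that the
player can occupy in a group. The formula in \cite{TLEA} counts only the first.
\item[(iii)] In \cite{TLEA}, H1 is written as $\sum_kk^2J_k(m)<\infty$, and its
stated purpose is to bound the second moment of the group size. The bound has to
apply to $J^N$. Our H1 asks for less than that bound, because
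$\sum_kk^2J^N_k(m)\le C$ gives $\tau(k_0)\le C/k_0$.
\item[(iv)] The mode of convergence in H0 is not specified in \cite{TLEA}. The
proofs there use uniform estimates and Lipschitz continuity of the kernels and of
$r$. We use uniform convergence and continuity.
\end{enumerate}

Our first result is the fixed-time form of the classical population limit.

\begin{thm}\label{th-pop}
Assume H1, H3 and $M^N(0)\to m_0$ in probability. Then the ODE
\begin{equation}\label{eq-ode}
\dot m(t)=f(m(t)),\qquad m(0)=m_0,
\end{equation}
has a unique solution $m:[0,\infty)\to\Delta$, and $\E|M^N(t)-m(t)|^2\to0$ for
every $t\ge0$.
\end{thm}

\subsection{Convergence results}

For $m\in\Delta$, let $A(m)$ be the matrix with zero row sums whose entries for
$y\ne x$ are
\begin{equation}\label{eq-A}
A(m)(x,y)=\sum_{k\ge1}J_k(m)\sum_{i=1}^k
\sum_{\substack{\ux,\ua,\uy\\x_i=x,\ y_i=y}}
L_{\ux;\ua;\uy}(k,m)\prod_{j=1}^ku(a_j|x_j)\prod_{j\ne i}m_{x_j}.
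\end{equation}
These are the limiting transition rates of one player.

\begin{lem}\label{lem-rate}
Assume H0 and H1. Then $A$ is continuous on $\Delta$, and there are matrices
$A^N(m)$, $m\in\Delta_N$, with $\alpha_N:=\max_{\Delta_N}\|A^N-A\|\to0$ and
\[
\P\big(X^N_1(nh+h)=y\mid\calF_n\big)
=\big(I+hA^N(M^N(nh))\big)\big(X^N_1(nh),y\big).
\]
\end{lem}

\begin{defn}
In the macroscopic game started from $(x_0,m_0)$, the profile $m(t)$ solves
(\ref{eq-ode}), and $X_1$ is the right-continuous Markov jump process with
$X_1(0)=x_0$ and rate matrix $A(m(t))$ at time $t$. The payoffs are
\begin{align*}
\bar r(u;x_0,m_0)&=\E\int_0^\infty e^{-\beta t}r(u,X_1(t),m(t))\,dt,\\
R(u_1,u_2;s,\mu)&=\bar r\big((u_1,u_2);(1,s),(0,\mu)\big).
\end{align*}
\end{defn}

Let $p_n$ be the law of $(X^N_1(0),X^N_1(h),\ldots,X^N_1(nh))$ and $q_n$ the law
of $(X_1(0),X_1(h),\ldots,X_1(nh))$. Put
\[
d^N_n=\sum_{w\in\calX^{n+1}}|p_n(w)-q_n(w)|.
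\]

\begin{thm}\label{th-tv}
Assume H0, H1, H3 and $(X^N_1(0),M^N(0))\to(x_0,m_0)$ in probability. With
$\lambda=\max_\Delta\|A\|$, we have for all $n$
\begin{equation}\label{eq-tv}
d^N_n\le d^N_0+\int_0^{nh}
\Big(\E\|A(M^N(t))-A(m(t))\|+\alpha_N+\lambda^2h\Big)\,dt.
\end{equation}
Consequently $\max_{n\le NT}d^N_n\to0$ for every finite $T$.
\end{thm}

The main theorem of \cite{TLEA} follows. As in that paper, the initial states
need not be exchangeable, and a type may make up a vanishing fraction of the
population.

\begin{thm}[Asymptotically equivalent game]\label{th-main}
Let $u$ be a stationary strategy profile for which H0, H1 and H3 hold, and let
$\beta>0$.
\begin{enumerate}
\item[(a)] If $(X^N_1(0),M^N(0))\to(x_0,m_0)$ in probability, then $X^N_1$
converges in distribution to $X_1$ in the Skorohod space $D_{\calX}[0,\infty)$.
\item[(b)] If $m^N\in\Delta_N$, $m^N_{x_0}>0$ and $m^N\to m_0$, then
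$\bar r^N(u;x_0,m^N)\to\bar r(u;x_0,m_0)$.
\item[(c)] With one deviating player, $u=(u_1,u_2)$ and $\mu^N\to\mu$, we have
$R^N(u_1,u_2;s,\mu^N)\to R(u_1,u_2;s,\mu)$. The limiting profile $m(t)$ does not
depend on $u_1$.
\end{enumerate}
\end{thm}

\section{Illustrating example}\label{sec-ex}

We show that the theorem fails if any one of (i)--(iv) is undone. Take one type,
one action and two states. In a group of size $k$, the player in position $i$
takes the state of the player in position $i+1$ modulo $k$. The profile then
stays at its initial value $m^N$, so $f^N=0$. Let $m^N\to m_0$, where $m_0$ has
irrational coordinates. The state of player 1 is a Markov chain, which moves from
$x$ to $y\ne x$ in one slot with probability
\begin{equation}\label{eq-ex}
\frac{m^N_y}{N-1}\sum_{k\ge2}kJ^N_k(m^N).
\end{equation}
In each case below the mean group size is bounded. The probability of a move is
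therefore $O(1/N)$ uniformly in the profile, and H1--H4 of \cite{TLEA} hold as
printed.

\begin{enumerate}
\item[(i)] Let $K=2$, and let each selected player gain $1$. Then $r^N=2h\to0$,
whereas $\bar r^N=2h/(1-e^{-\beta h})\to2/\beta$.
\item[(ii)] Let $K=2$. By (\ref{eq-ex}) the limiting rate is $2m_{0,y}$. Counting
only the first position gives $m_{0,y}$.
\item[(iii)] Let all gains be zero, and let $K=N$ with probability $1/N$ and
$K=1$ otherwise. Then $J_1=1$, so $\sum_kk^2J_k=1$ and $A=0$. But by
(\ref{eq-ex}) the limiting rate is $m_{0,y}>0$.
\item[(iv)] Let all gains be zero, and let $K=2$ at the profile $m^N$ and $K=1$
at all other profiles. A given $m$ equals $m^N$ for only finitely many $N$, so
the pointwise limit is $J_1=1$, and again $A=0$. But the limiting rate is
$2m_{0,y}>0$.
\end{enumerate}

\section{Concluding remarks}\label{sec-concl}

The convergence of $J^N$ and $L^N$ is used only to prove Lemma~\ref{lem-rate}.
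One may prefer to read H4 of \cite{TLEA} as saying that the player's transition
rates converge uniformly to a Lipschitz limit. The lemma is then an assumption,
and the rest of the proof is unchanged.

The proof also gives a rate. In the setting of Theorem~\ref{th-tv}, suppose that
$X^N_1(0)=x_0$, that the group size has a bounded second moment and that $A$ is
Lipschitz. Suppose also that $\alpha_N$, $\max_{\Delta_N}|Nf^N-f|$ and
$(\E|M^N(0)-m_0|^2)^{1/2}$ are $O(N^{-1/2})$. Then (\ref{eq-tv}) and the bound
(\ref{eq-en}) below give $\max_{n\le NT}d^N_n=O(N^{-1/2})$ for each fixed $T$.

\section*{Appendix}

We write $M_n=M^N(nh)$.

\subsection*{Proof of Theorem \ref{th-pop}}

Let $\Lambda$ be a Lipschitz constant of $f$, and let $b=\max_\Delta|f|$. Extend
$f$ to $\mathbb R^{\calX}$ by composing it with the nearest point projection onto
$\Delta$. This preserves both constants, so (\ref{eq-ode}) has a unique global
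solution in $\mathbb R^{\calX}$, and $|\dot m|\le b$. Put $D_n=M_n-m(nh)$,
$e_n=\E|D_n|^2$ and
\[
V_n=D_{n+1}-D_n=M_{n+1}-M_n-\int_{nh}^{nh+h}f(m(t))\,dt.
\]
During slot $n$ we have $|M_n-m(t)|\le|D_n|+bh$. Also
$|M_{n+1}-M_n|\le\sqrt2\,hK$, where $K$ is the size of the group. Hence
\[
|\E(V_n\mid\calF_n)|\le h(\Lambda|D_n|+\epsilon_N),\qquad
\E|V_n|^2\le h(4\sigma_N+2b^2h),
\]
where
\[
\epsilon_N=\max_{\Delta_N}|Nf^N-f|+\Lambda bh,\qquad
\sigma_N=h\max_{m\in\Delta_N}\sum_kk^2J^N_k(m).
\]
By H3, $\epsilon_N\to0$. Since $K\le N$, we have
$\sigma_N\le hk_0^2+\tau(k_0)$ for every $k_0$, so $\sigma_N\to0$ by H1.

Expanding $|D_n+V_n|^2$ and using $2\epsilon_N|D_n|\le|D_n|^2+\epsilon_N^2$, we
obtain
\[
e_{n+1}\le\big(1+(2\Lambda+1)h\big)e_n+h\eta_N,\qquad
\eta_N:=\epsilon_N^2+4\sigma_N+2b^2h\to0.
\]
By induction,
\begin{equation}\label{eq-en}
e_n\le\exp\big((2\Lambda+1)nh\big)\,(e_0+nh\,\eta_N).
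\end{equation}
Here $e_0\to0$, because $M^N(0)$ is bounded and tends to $m_0$ in probability.
Taking $n=\lfloor Nt\rfloor$ gives $\E|M^N(t)-m(t)|^2\to0$. Finally
$m(t)\in\Delta$, because $M^N(t)\in\Delta$ and $\Delta$ is closed.\qed

\subsection*{Proof of Lemma \ref{lem-rate}}

Condition on $\calF_n$, with $X^N_1(nh)=x$ and $M_n=m$. Given $K=k$, player 1
occupies each position $i\le k$ with probability $h$. The other positions are
then filled by sampling without replacement from the other $N-1$ players. So she
moves to $y\ne x$ with probability $hA^N(m)(x,y)$, where $A^N$ is given by
(\ref{eq-A}) with $J^N,L^N$ in place of $J,L$, and with each factor $m_{x_j}$
replaced by
\[
\frac{Nm_{x_j}-c_j}{N-c'_j}.
\]
Here $c'_j<k$ counts the players already placed, including player 1, and $c_j$
counts those among them who are in state $x_j$. Choose the diagonal so that the
rows sum to zero. A row with $m_x=0$ is never used, and we set it equal to the
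same row of $A(m)$.

For fixed $k$, H0 shows that the $k$th term of the series for $A^N(m)(x,y)$
converges uniformly to the $k$th term of (\ref{eq-A}), which is continuous. The
innermost sums are probabilities, so these two terms lie in $[0,kJ^N_k(m)]$ and
$[0,kJ_k(m)]$ respectively. In both series the terms with $k>k_0$ therefore add
up to at most $\tau(k_0)$. (For $J$, take $m^N\to m$ with $m^N\in\Delta_N$ and
pass to the limit in finite sums.) By H1, the series (\ref{eq-A}) converges
uniformly, so $A$ is continuous. Letting $N\to\infty$ and then $k_0\to\infty$
gives $\alpha_N\to0$.\qed

\subsection*{Proof of Theorem \ref{th-tv}}

The transition matrices of $X_1$ are stochastic and satisfy the forward equation
$Q(s,t)=I+\int_s^tQ(s,v)A(m(v))\,dv$. Hence $\|Q(s,t)-I\|\le\lambda(t-s)$.
Inserting this in the same equation, we get for $Q_n=Q(nh,nh+h)$
\begin{equation}\label{eq-Q}
\Big\|Q_n-I-\int_{nh}^{nh+h}A(m(t))\,dt\Big\|\le\lambda^2h^2.
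\end{equation}

Let $W_n=(X^N_1(0),\ldots,X^N_1(nh))$ and $P_n=I+hA^N(M_n)$. For a history
$w=(w_0,\ldots,w_n)$ and a state $y$, Lemma~\ref{lem-rate} and the Markov
property of $X_1$ give
\[
p_{n+1}(w,y)=\E\big[1_{\{W_n=w\}}P_n(w_n,y)\big],\qquad
q_{n+1}(w,y)=q_n(w)Q_n(w_n,y).
\]
The difference of these two numbers is
\[
\big(p_n(w)-q_n(w)\big)Q_n(w_n,y)+\E\big[1_{\{W_n=w\}}(P_n-Q_n)(w_n,y)\big].
\]
Take absolute values and sum over $y$ and $w$. The rows of $Q_n$ sum to one, so
\[
d^N_{n+1}\le d^N_n+\E\|P_n-Q_n\|.
\]
By (\ref{eq-Q}) and the definition of $\alpha_N$,
\[
\|P_n-Q_n\|\le\int_{nh}^{nh+h}
\Big(\|A(M^N(t))-A(m(t))\|+\alpha_N+\lambda^2h\Big)\,dt.
\]
Summing over the slots proves (\ref{eq-tv}).

Now $d^N_0=2\P(X^N_1(0)\ne x_0)\to0$. The integrand in (\ref{eq-tv}) is bounded,
and it tends to $0$ for each $t$ by Theorem~\ref{th-pop} and
Lemma~\ref{lem-rate}. Bounded convergence on $[0,T]$ completes the proof.\qed

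\subsection*{Proof of Theorem \ref{th-main}}

Let $Y^N(t)=X_1(\lfloor Nt\rfloor h)$.

\medskip\noindent(a) We use two elementary properties of the usual metric on
$D_{\calX}[0,\infty)$ \cite[Section~3.5]{EK}. First, paths that agree on $[0,T]$
are at distance at most $e^{-T}$. Second, $z_N\to z$ if, on each bounded interval
and for large $N$, $z_N=z\circ\phi_N$ for piecewise linear time changes $\phi_N$
that tend uniformly to the identity.

The rates of $X_1$ are bounded, so almost surely it has finitely many jumps in
$[0,T]$ for every integer $T$. For large $N$, the path $Y^N$ makes the same jumps
in $[0,T]$, each delayed by less than $h$. By the second property,
$Y^N\to X_1$ almost surely.

Let $F$ be a $1$-Lipschitz function on $D_{\calX}[0,\infty)$ with $|F|\le1$, and
let $T$ be an integer. Freezing a path at time $T$ changes $F$ by at most
$e^{-T}$. Once frozen, $X^N_1$ and $Y^N$ are the same function of their values at
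the times $0,h,\ldots,T$. Therefore
\[
|\E F(X^N_1)-\E F(X_1)|\le2e^{-T}+d^N_{NT}+\E|F(Y^N)-F(X_1)|.
\]
Let $N\to\infty$, using Theorem~\ref{th-tv}, and then let $T\to\infty$. Bounded
Lipschitz functions determine convergence in distribution, so (a) follows.

\medskip\noindent(b) Fix $t$. As $N\to\infty$,
\begin{align*}
\E\big[Nr^N(X^N_1(t),M^N(t))\big]
&=\E\,r(X^N_1(t),m(t))+o(1)\\
&=\E\,r(Y^N(t),m(t))+o(1)\\
&=\E\,r(X_1(t),m(t))+o(1).
\end{align*}
The first line uses H0 and Theorem~\ref{th-pop}, the second uses
Theorem~\ref{th-tv}, and the third uses
$\|Q(\lfloor Nt\rfloor h,t)-I\|\le\lambda h$. By H0 the functions $Nr^N$ are
uniformly bounded, so the integrand in (\ref{eq-pay}) is dominated by a constant
times $e^{-\beta t}$. Dominated convergence gives (b).

\medskip\noindent(c) The convergence is (b), applied with $x_0=(1,s)$ and
$m^N=(h\delta_s,\mu^N)\to(0,\mu)$. Since $M^N(t)$ gives mass $h$ to type 1,
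Theorem~\ref{th-pop} shows that $m(t)$ stays in the face of $\Delta$ where type 1
has no mass. On that face $f^N$ does not involve $u_1$. By H3, neither does $f$,
and hence neither does $m(t)$.\qed

\end{document}
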